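# Binary Slepian–Wolf Codes with Two Encoders Meet the Sphere-Packing Bound to All Orders at Low Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nonlinear method for separately compressing two binary words of length $n$ that differ in at most $\tau n$ positions. For every $K$ and $\sigma>0$, and all sufficiently small $\tau$, it yields deterministic zero-error codes at all rates $R_1,R_2\ge\sigma$ with $R_1+R_2\ge 1+h(\tau)+\tau^K$. A sum rate of $1+h(\tau)$ is necessary even for joint encoding. Chumbalov and Romashchenko proved a larger lower bound when one encoder is linear, and asked whether it holds for all encoders. Our codes show that it does not. For the doubly symmetric binary source, with $R_1,R_2\ge\sigma$ and $\Delta=R_1+R_2-1$ positive and sufficiently small, it follows that the reliability function is within a factor $1-\Delta^K$ of the sphere-packing exponent, whatever the crossover probability. At low noise this is almost twice the expurgated exponent. We also determine the zero-error rate region in the limit of large alphabets.

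## I. Introduction

Consider a uniform sequence $\boldsymbol X\in\mathbb F_2^n$ and the sequence $\boldsymbol Y$ obtained by flipping each of its bits independently with probability $p\in(0,\frac12)$. A code of rates $(R_1,R_2)$ has two encoders, which map $\boldsymbol X$ and $\boldsymbol Y$ separately to messages of at most $nR_1$ and $nR_2$ bits, and a decoder, which estimates both sequences. This is the Slepian–Wolf problem [1] for the doubly symmetric binary source. If $p_e(n)$ is the least error probability of such a code, the reliability function is

$$E(R_1,R_2)=\liminf_{n\to\infty}-\frac1n\log p_e(n).$$

We call $\Delta=R_1+R_2-1\in(0,1)$ the redundancy, and define $\delta<\frac12$ by $h(\delta)=\Delta$. Letting a single encoder see both sequences bounds $E(R_1,R_2)$ from above by the *sphere-packing exponent*

$$E_{\rm sp}(\Delta)=\begin{cases}D(\delta\|p),&\delta>p,\\0,&\delta\le p.\end{cases}$$

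If $R_1,R_2\ge\Delta$, random binning [2] achieves

$$E_{\rm r}(\Delta)=\min_{0\le u\le1}D(u\|p)+|\Delta-h(u)|^+ .$$

The two exponents agree when $\delta\le\delta_{\rm cr}=\sqrt p/(\sqrt p+\sqrt{1-p})$. This paper concerns the rates beyond that critical point.

### A. Expurgated exponent

The corner point $(R_1,R_2)=(\Delta,1)$ is source coding with side information. There Csiszár and Körner [3] improved on $E_{\rm r}$ at high rates. Dabirnia, Joudeh and Guillén i Fàbregas [4] recently derived their exponent by iterated expurgation. For our source it is

$$E_{\rm ex}(\Delta)=\sup_{\rho\ge1}\ \rho\Delta-\rho\log\Big(1+\big(2\sqrt{p(1-p)}\big)^{1/\rho}\Big).$$

Linear codes attain this exponent whenever $R_1,R_2\ge\Delta$ [5], [6]. We know of no larger published exponent for this source; see also [7], [8]. As $p\to0$ with $\Delta$ fixed, $E_{\rm ex}/E_{\rm sp}$ tends to $\frac12$.

It is observed in [4] that without side information, expurgation gives the exponent of the optimal code at every rate. The sum-rate constraint for two encoders also describes compression without side information, namely of the pair $(\boldsymbol X,\boldsymbol Y)$. This suggests asking whether two separate encoders can approach the exponent of a joint one beyond the critical rate.

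### B. Zero-error coding

At low noise the question becomes combinatorial. Call $(R_1,R_2)$ *$\tau$-achievable* if, for all large $n$, there are deterministic encoders of these rates whose messages determine every pair $(\boldsymbol x,\boldsymbol y)$ at Hamming distance at most $\tau n$.

Counting gives the Hamming bound $R_1+R_2\ge1+h(\tau)$, while Gilbert–Varshamov codes achieve the sum rate $1+h(2\tau)$ [10]. At the corner points the problem is tied to error-correcting codes [9], and linear schemes are studied in [11]. Chumbalov and Romashchenko [10, Theorem 2] showed that, for $\tau<\frac14$, if at least one encoder is linear then

$$R_1+R_2\ge1+h(\tau'),\qquad \tau'=\frac{1-\sqrt{1-4\tau}}2 .\tag{1}$$

This is an analogue of the Elias–Bassalygo bound. They left open whether (1) holds for nonlinear encoders.

A related result of Edwards [12] states that large graphs of bounded degree have colourings that identify every edge and nearly meet the counting bound. In our problem the degree is exponential in $n$.

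### C. Contribution

- In Section II we state that, for small $\tau$ and rates bounded away from zero, the Hamming bound is achievable up to any fixed power of $\tau$. Hence (1) fails for nonlinear encoders. We deduce the reliability function to all orders in $\Delta$ in the same regime, and we find the limiting zero-error region for large alphabets.
- In Section III we introduce a transfer method. It lets an encoder act as if it knew simple functions of $\boldsymbol x+\boldsymbol y$, using source bits that have to be sent anyway.
- Sections V–VII contain the proofs.

Several ingredients are known. Transfers adapt private simultaneous messages [13] and perfect randomized encodings [14], [15]; we use their invertibility instead of their privacy. Filling unused code space with data is bits-back coding [16]. Sparse parities are used to test Hamming distance in [17]. The large-alphabet code uses quadratic checks in the spirit of [21], [22], together with the expander construction of [23].

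### D. Notation

Logarithms have base 2. The binary entropy and divergence are $h(\cdot)$ and $D(\cdot\|\cdot)$, and $|\boldsymbol e|$ is the Hamming weight. We write

$$\boldsymbol e=\boldsymbol x+\boldsymbol y,\qquad t=\lfloor\tau n\rfloor,\qquad \beta=\frac{1-\tau}{\tau},\qquad b=\log\beta .$$

In Sections III and V the integer $K\ge1$ is fixed, and constants depend only on $K$. There $o(\cdot)$ refers to $\tau\to0$, with $n$ large in terms of $\tau$, uniformly over source sequences.

Circuits use constants and two-input XOR and AND gates. Addition, multiplication, division by a constant, comparison and counting have circuits of logarithmic depth [25].

## II. Main Results

### A. Zero-error coding

**Theorem 1.** *For every integer $K\ge1$ and every $\sigma>0$ there is $\tau_0>0$ with the following property. If $0<\tau<\tau_0$, then every pair $R_1,R_2\ge\sigma$ with*

$$R_1+R_2\ge1+h(\tau)+\tau^K$$

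*is $\tau$-achievable.*

The proof combines the tools of Section III with the construction in Section V.

**Corollary 1.** *For all sufficiently small $\tau$, the bound (1) fails for nonlinear encoders.*

*Proof.* We have $\tau'=\tau+\tau'^2\ge\tau+\tau^2$, and $h'\ge1$ on $(0,\frac13]$. Hence $h(\tau')\ge h(\tau)+\tau^2$ for small $\tau$. Apply Theorem 1 with $K=3$ and $R_1=R_2$. ∎

### B. Error exponents

**Theorem 2.** *For every integer $K\ge1$ and every $\sigma>0$ there is $\Delta_0>0$ such that, for all $p\in(0,\frac12)$ and all $R_1,R_2\ge\sigma$ with $0<\Delta<\Delta_0$,*

$$(1-\Delta^K)\,E_{\rm sp}(\Delta)\le E(R_1,R_2)\le E_{\rm sp}(\Delta).$$

The proof is in Section VI. The next result shows that no code for source coding with side information can match this performance.

**Corollary 2.** *Fix $\sigma>0$. Let $R_1,R_2\ge\sigma$, let $\Delta>0$ be sufficiently small, and let $p$ be sufficiently small in terms of $\Delta$. Then $E(R_1,R_2)$ strictly exceeds the best exponent of codes of sum rate $1+\Delta$ with at least one linear encoder. In particular, $E(R_1,R_2)>E(\Delta,1)$.*

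*Proof.* Theorem 1 with $K=3$ and $\tau=\delta-\delta^3$ gives, for $p<\tau$,

$$E(R_1,R_2)\ge D(\tau\|p)\ge(\delta-\delta^3)\log\tfrac1p-1 .$$

Let $\tau_1=\delta-\delta^2/2>\delta(1-\delta)$. By (1), every sufficiently long code of sum rate $1+\Delta$ with a linear encoder fails on some pair at distance at most $\tau_1n$. That pair has probability at least $4^{-n}p^{\tau_1n}$. The exponent is thus at most $\tau_1\log\frac1p+2$, which is smaller for small $p$. At the corner point, the second encoder may be taken to be the identity, which is linear. ∎

### C. Large alphabets

The definition of $\tau$-achievability applies equally to words over an alphabet of size $q$. Write $R_i=r_i\log q$.

**Theorem 3.** *Let $0<\tau<\frac12$. Every $\tau$-achievable pair satisfies*

$$r_1\ge2\tau,\qquad r_2\ge2\tau,\qquad r_1+r_2\ge1+\tau .\tag{2}$$

*Conversely, for every $\epsilon>0$ and all $q\ge q_0(\tau,\epsilon)$, every pair satisfying the three inequalities with slack $\epsilon$ is $\tau$-achievable. Two $\mathbb F_q$-linear encoders require $r_1+r_2\ge1+2\tau$.*

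The proof, in Section VII, is independent of the rest of the paper.

## III. Transfer Method

We begin with an idealized scheme. Suppose that $\beta$ is an integer, and that one encoder knows $\boldsymbol e$ and has $n$ data digits in base $\beta$ to send. At each position it sends one of $\beta+1$ symbols: a marker if there is an error, and the data digit otherwise. The decoder learns $\boldsymbol e$, and an ideal erasure code supplies the at most $t$ missing digits. The cost beyond the data is

$$n\log(1+1/\beta)+t\log\beta\le nh(\tau).\tag{3}$$

In reality neither encoder knows $\boldsymbol e$, and erasure codes are nearly ideal only over large alphabets. This section addresses these two obstacles.

### A. Transfers

We use three kinds of resources.

- A *public bit* is a parity of $\boldsymbol x$ that is determined by the message of encoder 1.
- A *key* is a coordinate $j$. Encoder 1 uses $x_j$ and encoder 2 uses $y_j$.
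- A *private digit* is an element of a finite set that encoder 2 computes from $\boldsymbol y$.

Keys and private digits will be recovered by the decoder, so they count as delivered data. The *excess* of a procedure is the number of bits it sends, minus the number of its keys, minus the sum of the logarithms of the alphabet sizes of its new private digits.

We always compare two *runs*, that is, two pairs $(\boldsymbol x,\boldsymbol y)$ and $(\tilde{\boldsymbol x},\tilde{\boldsymbol y})$ that produce the same messages. A key $j$ is *tainted* if $e_j\ne\tilde e_j$.

**Lemma 1.** *Let $f(\boldsymbol v,\boldsymbol z)\in\mathbb F_2^\lambda$ have a circuit of depth $L$, where $\boldsymbol v$ is public and $\boldsymbol z$ is known to encoder 2. There is a procedure, called a transfer of $f$, with excess $\lambda$ and with $O(\lambda4^L)$ keys, private bits and transmitted bits, such that for any two runs:*

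*(a) the number of bits in which the values of $f$ differ is at most the number of tainted keys;*

*(b) if no key is tainted and $\boldsymbol z$ is the same in both runs, then so are the key values and the private bits.*

*Proof.* Unfold each output bit into a separate formula. We work with expressions $gF+g'$, where $F$ is a subformula and the bits $g,g'$ are known to encoder 2. Start at the root with $(g,g')=(1,0)$, and expand using new private bits $\pi_j$ and the identities

$$g(F+F')+g'=[gF+\pi_1]+[gF'+\pi_1+g'],$$

$$gFF'+g'=[gF+\pi_1][F'+\pi_2]+[g\pi_2F+\pi_3]+[\pi_1F'+\pi_1\pi_2+\pi_3+g'].$$

Each step adds as many expressions as private bits. The number of final expressions therefore exceeds the number of private bits by $\lambda$, and is at most $\lambda4^L$.

The values of the final expressions determine the values of all expressions, from the leaves up. Together with $(\boldsymbol v,\boldsymbol z)$, these determine the private bits, from the root down.

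A final expression depends on at most one public bit $v$; take $v=0$ if there is none. Encoder 2 knows its two possible values $F_0,F_1$. Using two new keys $j_0,j_1$, encoder 2 sends $F_0+y_{j_0}$ and $F_1+y_{j_1}$, and encoder 1 sends $x_{j_v}$. This is three bits for two keys, so the total excess is $\lambda$.

The messages determine $F_v+e_{j_v}$. Each key serves one output bit, which proves (a). Under the hypotheses of (b) the private bits agree. Then $F_0$ and $F_1$ agree, and so do the key values. ∎

If $f$ takes values in $\{0,\dots,N-1\}$, we put $\lambda=\lceil\log N+Kb\rceil$, take a private filler digit $g<\lfloor2^\lambda/N\rfloor$, and transfer $f+Ng$. The excess is then

$$\log N+O(\beta^{-K}).\tag{4}$$

If no key is tainted, both $f$ and $g$ agree in the two runs, and (b) still holds.

### B. Packing

The next lemma gathers short items into full packets, although neither encoder knows which items are needed. We write $\partial\xi$ for the difference between the values of $\xi$ in two runs.

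**Lemma 2.** *Let $A\ge2$ be a constant, and let $\mathcal G$ be an abelian group with $\log|\mathcal G|=O(b)$. For each of $m$ blocks, $m$ large, let encoder 2 hold a list of items in $\mathcal G$. The first $c_i<A$ items of block $i$ are called selected, where $c_i$ is computable in depth $O(\log b)$ from public bits and bits known to encoder 2.*

*Using $O(b)$ transfers per block, each with $b^{O(1)}$ keys and excess $O(\beta^{-K})$, encoder 2 can form $O(m)$ packets in $\mathcal G^A$ with the following properties. Suppose that every block outside a set $\mathcal T$ has no tainted key and has the same $c_i$ in both runs.*

*(a) With $c_i$ taken from either run, the number of packets that differ is at most*
$$\frac1A\sum_ic_i+\lceil m\beta^{-K}\rceil+O(b|\mathcal T|).$$

*(b) If $\mathcal T$ is empty, the entries of the packet differences are the differences of the selected items, each occurring once, and zeros.*

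*Proof.* We use one basic step. Let encoder 2 hold $\xi$, and let $\Gamma_0,\dots,\Gamma_{A-1}$ be homomorphisms into a fixed power of $\mathcal G$. Encoder 2 takes a new private digit $\xi'$ in that power, transfers

$$\xi'-\Gamma_{c_i}(\xi),\tag{5}$$

and continues with $\xi'$ in place of $\Gamma_{c_i}(\xi)$. The circuit selects one of $A$ numbers prepared by encoder 2. Counting $\xi'$, the excess is $O(\beta^{-K})$ by (4). For $i\notin\mathcal T$ we have $\partial\xi'=\Gamma_{c_i}(\partial\xi)$. Differences thus behave as if encoder 2 had known $c_i$.

Make the blocks the leaves of binary trees of height $\lceil Kb\rceil$, filling the last tree with empty blocks. Consider the following ideal computation.

- A leaf passes up its selected items in a zero-padded buffer of length $A$.
- An inner node concatenates the contents of its two buffers. If there are at least $A$ items, it outputs the first $A$ as a packet; otherwise it outputs the zero packet. It passes up the remaining items.
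- A root also outputs its final buffer.

The action of an inner node is a homomorphism determined by two residues modulo $A$, namely the sums of the $c_i$ in its two subtrees. To carry it out, form the $A\times A$ table of all possible results. For each leaf $i$ below the node, shift the table cyclically by $c_i$ in the corresponding index, using a basic step. Then read entry $(0,0)$. The action of a leaf is a single basic step.

Each block takes part in $O(b)$ steps. At nodes with no leaf of $\mathcal T$ below them, differences follow the ideal computation, and there are $O(b|\mathcal T|)$ other nodes. Both claims follow. ∎

### C. Nearly optimal hashes

A linear map *detects $\rho$ symbols* if its kernel contains no nonzero vector with at most $\rho$ nonzero entries.

**Lemma 3.** *Let $Q\ge25$ be a square prime power. For all large $N$ and every $\rho\ge0$, some linear map on $\mathbb F_Q^N$ with at most $\rho+\lceil4N/\sqrt Q\rceil$ output symbols detects $\rho$ symbols.*

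*Proof.* Let $N_Q(g)$ be the largest number of rational points on a curve of genus $g$ over $\mathbb F_Q$. For square $Q$, it is shown in [18] that $\liminf_{g\to\infty}N_Q(g)/g\ge(\sqrt Q-1)/3$. Hence some curve of genus $g=\lceil4N/\sqrt Q\rceil$ has more than $N$ rational points. If $\rho+g<N$, Goppa's construction [19] gives a code of length $N$, distance greater than $\rho$ and redundancy at most $\rho+g$, and we take its syndrome map. Otherwise we take the identity. ∎

## IV. Conclusions

At low redundancy and away from the corner points, two separate encoders for the doubly symmetric binary source are as reliable as a joint encoder, to every order in the redundancy. At low noise they are strictly more reliable than every code with a linear encoder.

The thresholds $\tau_0$ and $\Delta_0$ given by our proof are very small, and we make no claim about decoding complexity. It remains open whether the sum rate $1+h(\tau)$ can be approached arbitrarily closely at a fixed small $\tau$.

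## V. Proof of Theorem 1

Since $K$ is arbitrary, it suffices to achieve the sum rate $1+h(\tau)+O(b\beta^{-K})$.

We implement (3) block by block. The keys of each block lie in an earlier block, so errors that escape notice in one block can taint the transfers of others. We show that only blocks with very many errors can start this process. Such blocks leave enough of the final hash unused to expose them.

### A. Parameters

Let $\mu$ be an absolute positive integer, specified before Lemma 5. Define the constants

$$S=2\mu,\qquad A=6KS,\qquad w_0=16A,\qquad a=19w_0,$$

$$\theta=\frac1{2400},\qquad\gamma=\frac{\theta}{18w_0},\qquad r=\lceil(2a)^{3K/\gamma}\rceil,\qquad M=(3K+1)!.$$

Define also

$$\ell=2^{\lfloor\gamma b\rfloor},\qquad W=\ell/b^\mu,\qquad k=\lceil b\rceil,\qquad\kappa=\lfloor b/2\rfloor,\qquad\alpha=\beta2^{-\kappa}\ge\sqrt\beta .$$

Blocks have length $\ell$. Let $\eta(w)=w\log(\mathrm e\ell/w)$. On $(0,\ell]$ this function increases, while $\eta(w)/w$ decreases. At most $2^{\eta(w)}$ words of length $\ell$ have weight at most $w$.

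### B. Three linear maps on a block

In this subsection $\boldsymbol e\in\mathbb F_2^\ell$. The three maps deal with small, intermediate and large weights.

Assign a word of weight $w\le a$ to the class $c=\min\{w,K+1\}$, and let $N_c$ be the size of class $c$. Since $a\gamma<\frac12$, we have $N_{K+1}\le\beta$. Therefore

$$\sum_{c=0}^{K+1}N_c\beta^{-c}\le(1+1/\beta)^\ell+\beta^{-K}.\tag{6}$$

**Lemma 4.** *There are $b^{O(1)}$ parities of $\boldsymbol e$ that define an estimate $\hat{\boldsymbol e}$ of weight at most $a$, equal to $\boldsymbol e$ whenever $|\boldsymbol e|\le a$. The class $c$ of $\hat{\boldsymbol e}$ and its index in $\{0,\dots,N_c-1\}$ are computable from these parities in depth $O(\log b)$.*

*Proof.* View positions as binary strings $j$ of length $\log\ell$. For every way of prescribing at most $2a$ digits, record the sum of the vectors $(1,j)$ over the error positions with those digits. In a set of at most $2a$ positions, each member is isolated by some prescription. The records therefore distinguish words of weight at most $a$, and each error position of such a word appears as a record.

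Try in parallel all increasing tuples of at most $a$ recorded positions, and recompute the records for each. Let $\hat{\boldsymbol e}$ be the match, or zero if there is none. The index of $j_1<\dots<j_w$ is $\sum_i\binom{j_i}{i}$ plus an offset that depends on $w$. There are $b^{O(1)}$ tuples, and all numbers have $O(b)$ bits. ∎

Let $\Omega$ be the set of binary words of length $18Kk$ and weight at least $6Kk$. By Hoeffding's inequality,

$$\log|\Omega|\ge18Kk-O(\beta^{-K}).\tag{7}$$

A *test* consists of two binary $k\times\ell$ matrices $B$ and $H$. It *fires* if $|B\boldsymbol e|\ge k/4$. Given a word $\omega\in\Omega$, its output is $H\boldsymbol e$ padded with zeros if it fires, and $\omega$ otherwise. An output of the first kind is at distance at least $5k$ from $\Omega$.

Each output bit has depth at most an absolute constant times $\log b$. We choose $\mu$ so that transferring a test output takes $O(b^\mu)$ keys. This choice does not depend on $K$.

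**Lemma 5.** *There are $G=\lfloor\eta(W)/(\theta b)\rfloor=O(W\log b/b)$ tests such that:*

*(a) every $\boldsymbol e\ne0$ fires fewer than $|\boldsymbol e|/w_0$ tests;*

*(b) if $\boldsymbol e\neq\tilde{\boldsymbol e}$ and $w=\max\{|\boldsymbol e|,|\tilde{\boldsymbol e}|\}\in(a,W]$, then their outputs differ in at least $\eta(w)$ bits in total, whichever words of $\Omega$ are used for each.*

*Proof.* Define $s_j$ by $\eta(s_j)=j\theta b$, and choose all matrices independently. Let $H_j$ be uniform, and let each entry of $B_j$ be 1 with probability $(1-\mathrm e^{-1/s_j})/2$. If $|\boldsymbol e|=w$, the entries of $B_j\boldsymbol e$ are independent with mean $(1-\mathrm e^{-w/s_j})/2$. Put $\nu=\eta(w)/(\theta b)$.

(a) At most $16\nu$ tests have $s_j<16w$. Each other test fires with probability at most $2^k32^{-k/4}=2^{-k/4}$. The probability that at least $\nu$ of these fire is at most

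$$(\ell2^{-k/4})^{\lceil\nu\rceil}\le2^{-k\nu/8}\le2^{-3\eta(w)}.$$

Otherwise the number of firing tests is less than $17\nu\le18\gamma w/\theta=w/w_0$.

(b) Suppose that $|\boldsymbol e|=w>a$. Since $\eta(a)=\frac{19}{18}\theta b-O(1)$, we have $\nu\ge1$. There are $\lfloor\nu\rfloor\ge\nu/2$ tests with $s_j\le w$. Call one of them good if it fires on $\boldsymbol e$ and $|H_j(\boldsymbol e+\tilde{\boldsymbol e})|\ge k/4$.

By Hoeffding's inequality, each fails to be good with probability at most $2^{-k/100}$. The probability that at least half fail is at most

$$(2\cdot2^{-k/200})^{\lfloor\nu\rfloor}\le2^{-b\nu/800}=2^{-3\eta(w)}.$$

Each good test contributes at least $k/4$ differing bits. If at least half are good, the total is at least $k\nu/16\ge\eta(w)$.

A union bound over words and pairs gives a failure probability of at most $2\sum_{w\ge1}2^{-\eta(w)}<1$. ∎

Put $W_s=Wb^{s/2}$, so that $W_0=W$ and $W_S=\ell$.

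**Lemma 6.** *For $1\le s\le S$ there is a binary matrix $\zeta_s$ with $\ell$ columns, $O(W_sb^{1/4})$ rows and $O(1)$ ones per column, such that $\zeta_s\boldsymbol e\ne0$ whenever $0<|\boldsymbol e|\le W_s$.*

*Proof.* Take $8(\mu+1)$ groups of $R=\lceil W_sb^{1/4}\rceil$ rows, and give each column a single one, at random, in each group. A word of weight $w$ vanishes on a group only if its positions can be matched in pairs that share a row. This has probability at most $(w/R)^{w/2}$. For $w\le W_s$, the expected number of kernel words of weight $w$ is therefore at most

$$(\mathrm e\ell/w)^w(w/R)^{4(\mu+1)w}\le(\mathrm e/b)^w .$$

The sum over $w\ge1$ is less than 1. ∎

### C. The encoders

Both encoders send the last $n\bmod\ell$ bits directly, so we may assume that $n=m\ell$. Let $\boldsymbol e_i$ be the error pattern in block $i$, and apply $\zeta_s$ block by block.

**Step 1: public bits.** The public bits are the parities of Lemmas 4 and 5 on each block of $\boldsymbol x$, and the bits of the vectors $\Phi_s(0,\zeta_s\boldsymbol x)$ defined in Step 4. The maps $\Phi_s$ depend only on $n$, $\tau$ and $K$. There are $o(n)$ public bits, and encoder 1 sends the values of a basis of them.

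Choose a set of coordinates that completes this basis to a basis of all parities. Call these coordinates *free*. All but $o(n)$ coordinates are free, so at least half of the blocks contain at least $\ell/2$ free coordinates. Number the blocks so that these come first.

**Step 2: keys.** The first $m_0=\lceil m\beta^{-K}\rceil$ blocks are *roots*, and both encoders send them in full. Each of the other $m'=m-m_0$ blocks $i$ has *parent* $\lceil i/r\rceil$. A block has at most $r$ children, and is at most $J=\lceil Kb/\log r\rceil$ generations from a root.

The keys of block $i$ are free coordinates of its parent, and no key is used twice. Step 3 needs $O(Gb^\mu)+b^{O(1)}=o(\ell)$ keys per block, so there is room.

**Step 3: transfers.** Let $Z_c=\lfloor\alpha^{2K+c}\rfloor$ for $0\le c\le K+1$, and let $U=\prod_cZ_c$. For large $x$ there is a prime in $[x,x+x^{2/3}]$ [20]. We can therefore fix a prime $P\ge\alpha^M$ with $\log P=M\log\alpha+O(\beta^{-K})$.

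The following is done for the non-root blocks.

*(i) Description.* For block $i$, take private digits $u_0\in\{0,\dots,U-1\}$ and $u_1,\dots,u_{K+1}\in\mathbb F_2^\kappa$. Let $c_i$ be the class of $\hat{\boldsymbol e}_i$. Transfer

$$\big(\hat{\boldsymbol e}_i,\ \lfloor u_0/Z_{c_i}\rfloor,\ u_{c_i+1},\dots,u_{K+1}\big).$$

This tuple has $\sum_cN_c(U/Z_c)2^{\kappa(K+1-c)}$ possible values. Number them so that the value transferred is the index of $\hat{\boldsymbol e}_i$ plus one of $K+2$ integers prepared by encoder 2. By Lemma 4, the depth is $O(\log b)$.

*(ii) Tests.* Transfer the output of each of the $G$ tests on $\boldsymbol e_i$, each with its own private digit $\omega\in\Omega$.

*(iii) Binary packing.* Apply Lemma 2 to the items $u_1,\dots,u_{K+1}$, with counts $c_i$ and packet length $A$. In addition, store each $\omega$ in four packets of its own, which is possible since $18Kk\le4A\kappa$.

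*(iv) Prime packing.* For each $c$, apply Lemma 2 to the single item $u_0\bmod P$, with count $\mathbb 1\{c_i=c\}$ and packet length $2M/(2K+c)$. Replace each half $(g_0,g_1,\dots)$ of a packet by $\sum_jg_jZ_c^j\in\mathbb F_P$. Each packet thus becomes one symbol of $\mathbb F_{P^2}$.

**Step 4: hashes.** Let $Q=2^{6K\kappa}$, so that $\sqrt Q\ge\beta^K$. A binary packet consists of $S$ symbols of $\mathbb F_Q$. Let $\boldsymbol g_s$ list the $s$-th symbols of all binary packets. Group the bits of $\zeta_s\boldsymbol y$ into symbols of $\mathbb F_Q$, block by block.

For each $s$, encoder 2 sends $\Phi_s(\boldsymbol g_s,\zeta_s\boldsymbol y)$, where $\Phi_s$ is given by Lemma 3 and detects

$$\rho=t/A+m_0$$

symbols. It also sends the image of all symbols from (iv) under a map $\Psi$ from Lemma 3 that detects

$$\rho'=\frac{2Km'+t}{2M}+(K+2)m_0$$

symbols. All these maps have $O(n)$ input symbols.

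**Step 5: remaining coordinates.** Let $N$ be the product of the alphabet sizes of all private digits, so that $\log N=o(n)$. Encoder 2 obtains these digits by an injective map from $\lfloor\log N\rfloor$ free coordinates of $\boldsymbol y$ that are not keys. Every other free coordinate that is not a key is sent directly by one of the encoders.

### D. Rates

The basis of public bits and the free coordinates together account for $n$ bits. The remaining costs are as follows.

- By (4) and (6), a description has excess at most
$$\log\sum_cN_c2^{-\kappa c}Z_c^{-1}+O(\beta^{-K})\le\ell\log(1+1/\beta)-2K\log\alpha+O(\beta^{-K}).$$
- By (7) and Lemma 2, each of the $O(n)$ other transfers has excess $O(\beta^{-K})$.
- The roots cost $O(n\beta^{-K})$.
- The hashes $\Phi_s$ together cost $t\kappa+O(nb\beta^{-K})$.
- The hash $\Psi$ costs $(2Km'+t)\log\alpha+O(nb\beta^{-K})$.

Since $\kappa+\log\alpha=\log\beta$, it follows from (3) that the total length is at most $n\big(1+h(\tau)+O(b\beta^{-K})\big)$.

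Before Step 5 each encoder sends $o(n)$ bits, which is less than $\sigma n$ for small $\tau$. The coordinates sent directly can be divided between the encoders arbitrarily. This gives all the required rate pairs.

### E. The messages determine the error pattern

Take two runs with $|\boldsymbol e|,|\tilde{\boldsymbol e}|\le t$, and suppose that $\boldsymbol d=\boldsymbol e+\tilde{\boldsymbol e}\neq0$. Let $T_i$ be the number of tainted keys of block $i$. Call a block or a test *tainted* if it has a tainted key. Then

$$\sum_{i\text{ a child of }j}T_i\le|\boldsymbol d_j|.\tag{8}$$

An untainted block has the same description, and hence the same $c_i$, in both runs.

A block with $\boldsymbol d_i\neq0$ is not a root. Put $w_i=\max\{|\boldsymbol e_i|,|\tilde{\boldsymbol e}_i|\}$. Call such a block *light* if $w_i\le a$, *medium* if $a<w_i\le W$, and *heavy* if $w_i>W$.

A light block is tainted, by Lemma 4. For a medium block, Lemmas 1(a) and 5(b) give

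$$T_i\ge\eta(w_i)\ge\Lambda|\boldsymbol d_i|,\qquad\Lambda=\tfrac12\log b .\tag{9}$$

Thus every light or medium block has a parent on which $\boldsymbol d$ is nonzero. Following parents, we eventually reach a heavy block, and we call the first one reached the *origin*. In particular,

$$V=\sum_{j\text{ heavy}}w_j>0 .$$

**Little is tainted.** Fix a heavy block $j$. By (8) and (9), a light block has no medium child, because $\Lambda>2a$. Along medium blocks descending from $j$, the total weight of $\boldsymbol d$ falls by a factor of at least $\Lambda$ in each generation. The medium blocks with origin $j$ therefore satisfy

$$\sum|\boldsymbol d_i|\le2|\boldsymbol d_j|/\Lambda=o(w_j),$$

and their number is at most $r^{1+\log\ell/\log\Lambda}=\ell^{o(1)}$.

By (8), a light block has at most $2a$ light children. By the choice of $r$, the number of light blocks with origin $j$ is at most $\ell^{o(1)}r(2a)^J\le\ell^{1/3+o(1)}$.

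Every tainted block is a child of a heavy, medium or light block. The children of $j$ have at most $rG=o(W)$ tests. A light or medium block $i$ taints at most $|\boldsymbol d_i|$ tests. Summing over $j$ and using $w_j>W=\ell/b^\mu$, we obtain

$$b\cdot\#\{\text{tainted blocks}\}+\#\{\text{tainted tests}\}+\sum_{i\text{ light or medium}}|\boldsymbol d_i|=o(V).\tag{10}$$

**Few packets differ.** Let $f_i$ be the number of tests fired by $\boldsymbol e_i$. We always have $c_i\le\min\{|\boldsymbol e_i|,K+1\}$. Lemma 5(a) then gives

$$c_i+4Af_i\le\begin{cases}|\boldsymbol e_i|,&|\boldsymbol e_i|\le w_0,\\ |\boldsymbol e_i|/2,&|\boldsymbol e_i|>w_0.\end{cases}\tag{11}$$

Exchanging the runs if necessary, assume that the heavy blocks with $w_j=|\boldsymbol e_j|$ contribute at least $V/2$ to $V$. Then $\sum_i(c_i+4Af_i)\le t-V/4$.

An untainted test that does not fire on $\boldsymbol e_i$ has the same output in both runs, and this output lies in $\Omega$. Its word $\omega$ is therefore the same in both runs. By Lemma 2(a) and (10), the number of binary packets that differ is at most

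$$\frac1A\sum_ic_i+4\sum_if_i+m_0+o(V)\le\rho-\frac V{4A}+o(V).\tag{12}$$

**One hash detects the difference.** Let $s\ge1$ be the least integer such that some block has $0<|\boldsymbol d_i|\le W_s$. By Lemma 6, $\zeta_s\boldsymbol d\ne0$.

Every heavy block has $w_j>W_{s-1}$, by definition if $s=1$ and by minimality otherwise. It therefore contributes $O(W_sb^{-3/4})=O(w_jb^{-1/4})$ symbols to $\zeta_s\boldsymbol d$. A light or medium block contributes $O(|\boldsymbol d_i|)$ nonzero symbols. By (10), the vector $\zeta_s\boldsymbol d$ has $o(V)$ nonzero symbols.

Together with (12), this shows that $(\partial\boldsymbol g_s,\zeta_s\boldsymbol d)$ is nonzero and, for small $\tau$, has at most $\rho$ nonzero symbols. However, both $\Phi_s(\boldsymbol g_s,\zeta_s\boldsymbol y)$ and $\Phi_s(0,\zeta_s\boldsymbol x)$ agree in the two runs, so this vector lies in the kernel of $\Phi_s$. This is a contradiction, and hence $\boldsymbol e=\tilde{\boldsymbol e}$.

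### F. The messages determine the pair

Now no key is tainted, so all transferred values agree.

By (11), at most $\rho$ binary packets differ. Since $\Phi_s(\partial\boldsymbol g_s,0)=0$ for every $s$, none differs. Thus all words $\omega$ agree. By Lemma 2(b) and the descriptions, so do all digits $u_1,\dots,u_{K+1}$.

Since $\sum_ic_i\le t$, Lemma 2(a) shows that at most $\rho'$ symbols of the prime packing differ. The hash $\Psi$ then shows that none does. In a block of class $c$, the description gives $|\partial u_0|<Z_c$. The difference of a half-packet is thus the residue of an integer $\sum_j\varepsilon_jZ_c^j$ with $|\varepsilon_j|<Z_c$. Its absolute value is less than $Z_c^{M/(2K+c)}\le P$, so this integer is zero. It follows that every $\varepsilon_j$ is zero, and all digits $u_0$ agree.

By (5) and induction, all digits $\xi'$ agree. The public parities agree on $\boldsymbol y$, because they agree on $\boldsymbol x$ and on $\boldsymbol e$. Hence the input $\boldsymbol z$ of every transfer agrees. By Lemma 1(b), all key values and all remaining private digits agree.

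Step 5 now shows that $\boldsymbol x$ and $\tilde{\boldsymbol x}$ agree on every free coordinate. They also have the same public bits. Therefore $\boldsymbol x=\tilde{\boldsymbol x}$ and $\boldsymbol y=\tilde{\boldsymbol y}$. ∎

## VI. Proof of Theorem 2

The upper bound is the joint-encoding bound of Section I. Take $\Delta_0\le\sigma$. If $\delta\le\delta_{\rm cr}$, random binning attains this bound.

Otherwise $\delta>\delta_{\rm cr}\ge\sqrt{p/2}$, so $p<2\delta^2$. Put $\tau=\delta-\delta^{K+2}$. For small $\delta$ we have $\tau>p$ and $h(\tau)+\tau^{K+2}\le\Delta$. Theorem 1 gives codes that fail only if $|\boldsymbol e|>\tau n$, and hence $E(R_1,R_2)\ge D(\tau\|p)$. By convexity,

$$D(\delta\|p)-D(\tau\|p)\le\delta^{K+2}\log\frac{2\delta}p,\qquad\text{while}\qquad D(\delta\|p)\ge\delta\log\frac{\delta}{\mathrm ep}.$$

Since $\delta/p>1/(2\delta)$, the first logarithm is at most twice the second for small $\delta$, uniformly in $p$. The relative loss is therefore at most $2\delta^{K+1}\le\Delta^K$. ∎

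## VII. Proof of Theorem 3

Apart from $\tau$ and $t$, the notation of Section V is not in force here.

**Converse.** Any two words supported on a fixed set of $2t$ coordinates have a common neighbour within distance $t$. Each encoder must therefore distinguish $q^{2t}$ words. There are also at least $q^{n+t}$ admissible pairs. This gives (2).

Now let the encoders be linear, with kernels $C_1$ and $C_2$. Suppose that $c_1\in C_1$ and $c_2\in C_2$ are at distance at most $2t$. Write $c_2-c_1=\tilde e-e$ with $|e|,|\tilde e|\le t$. The admissible pairs $(0,e)$ and $(c_1,c_2+e)$ have the same messages, so $c_1=c_2=0$. Thus $C_1+C_2$ is a direct sum of distance greater than $2t$. The Singleton bound gives $r_1+r_2\ge1+2\tau$.

**An inner code.** Take integers with $2T\le a_1,a_2\le L$ and $a_1+a_2\ge L+T$. Define subspaces of $\mathbb R^L$ by evaluating polynomials at $1,\dots,L$. For $C_1$ use the monomials of degree below $L-a_1$, and for $C_2$ use the next $L-a_2$ monomials. Counting roots shows that each $C_i$ has distance greater than $2T$, and that their sum is direct with distance greater than $T$. Let $H_i$ be an integer matrix with $a_i$ rows and kernel $C_i$.

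Let $X$ and $Y$ be integer matrices with $L$ rows that differ in at most $T$ rows. The encoders send

$$(H_1X,\ XX^{\mathsf T})\qquad\text{and}\qquad(H_2Y,\ YY^{\mathsf T}).$$

Suppose that another such pair $(\tilde X,\tilde Y)$ has the same messages. Then $U=X-\tilde X$ has its columns in $C_1$, and $V=Y-\tilde Y$ has its columns in $C_2$. These two matrices agree outside at most $2T$ rows. The distances of $C_1$ and $C_2$ imply that $Uz=0$ if and only if $Vz=0$. Hence $U$ and $V$ have the same row space. Let $\Pi$ be the orthogonal projection onto it.

We have

$$H_1XU^{\mathsf T}=H_1XX^{\mathsf T}-H_1\tilde X\tilde X^{\mathsf T}=0,$$

so the columns of $X\Pi$ lie in $C_1$. Likewise, the columns of $Y\Pi$ lie in $C_2$. These matrices differ in at most $T$ rows, so both vanish. The same holds for $\tilde X\Pi$ and $\tilde Y\Pi$. Therefore $U=U\Pi=0$ and $V=V\Pi=0$.

**Long codes.** Fix $0<\eta\le\epsilon/8$ with $\tau+\eta<\frac12$. For some $L\ge2/\eta$ and all large $n$, there is an $L$-regular bipartite multigraph on $n+n$ vertices whose normalized second singular value is at most $\eta^{3/2}$ [24]. Put $T=\lfloor(\tau+\eta)L\rfloor$. By Chebyshev's inequality, for any set of at most $\tau n$ left vertices, at most $\eta n$ right vertices have more than $T$ edges into that set.

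Let $d=\lceil\sqrt{\log q}\rceil$ and $B=\lceil q^{1/(Ld)}\rceil$. Write each source symbol as $L$ rows of $d$ digits in base $B$, and place these rows on the edges of its left vertex. At each right vertex apply the inner code with

$$a_i=\min\{L,\lfloor(r_i-3\eta)L\rfloor\}.$$

The slack in (2) ensures that $a_1,a_2\ge2T$ and $a_1+a_2\ge L+T$. As $q\to\infty$, encoder $i$ spends $(a_i/L+o(1))\log q$ bits per vertex, because a Gram matrix takes only $O(\sqrt{\log q})$ bits.

Two admissible pairs with the same messages now agree at all but $2\eta n$ right vertices. Join two source words if they differ at no more than $2\eta n$ right vertices. This graph has degree less than $2^nB^{2\eta nLd}$. Each encoder also sends the colour of its word in a greedy colouring, at a cost of $(2\eta+o(1))\log q$ bits per symbol.

The messages then determine the pair, and for large $q$ the rate of encoder $i$ is at most $r_i\log q$. ∎
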